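# Misweighting a Paramagnetic Prior Strictly Lowers the Noise Threshold of Gaussian Ising Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mismatched posterior never reconstructs a signal beyond the Bayes-optimal noise threshold, but this bound leaves open whether mismatch costs anything. We consider an Ising configuration at inverse temperature $0\le\beta<\beta_c$ on the hypercubic lattice in any dimension $d\ge2$. Its bonds are measured with Gaussian noise $\Delta$ and analyzed with assumed parameters $(\beta_Q,\Delta_Q)$. We prove that reconstruction fails strictly before the Bayes threshold whenever $\beta_Q\Delta_Q^2\ne\beta\Delta^2$, with a loss at least quadratic in a small mismatch. This covers every error in the prior temperature alone and, for $\beta>0$, every error in the noise strength alone. The proof uses a local gauge symmetry of the mismatched posterior that the true posterior lacks. On the remaining family $\beta_Q\Delta_Q^2=\beta\Delta^2$, which contains the undiluted Gaussian random-bond Ising model, we treat underestimated noise by moment matching. There the loss is strict at zero temperature. At positive temperature, assuming a power-law bound on the response of the matched model, we prove that the phase boundary is either strictly reentrant or its order parameter vanishes faster than every power.

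---

*Introduction.—* Inference from noisy local measurements defines a disordered spin model, and a correctly specified model lies on its Nishimori manifold [1–3]. Reconstruction thresholds, including those of topological quantum memories [4], are ordering transitions of such models. Since the parameters used in practice are never exact, one would like to know how the threshold responds when they are wrong.

Sun, Wan, Jian, and Yao [5] studied this question for an Ising prior with Gaussian bond measurements. Using replica field theory and simulations, they found an overconfident phase in which posterior samples agree with each other but not with the truth. They also derived an exact Bayes inequality, which confines the mismatched informative phase to the Bayes-informative region.

Whether this inclusion is strict is an old question. For a flat prior it asks whether the ferromagnetic boundary of the random-bond Ising model (RBIM) is vertical below the Nishimori point, as proposed in Ref. [6], or reentrant, as simulations indicate [7,8]. Pei [9] recently studied both behaviors and constructed decorated planar lattices with reentrant boundaries. We know of no earlier proof of a strict loss for undiluted Gaussian measurements on the hypercubic lattice at positive posterior temperature. The mismatched posterior is frustrated, and it obeys neither the Griffiths inequalities nor the Nishimori identities.

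Here we prove a strict loss for every mismatch that changes the weight of the prior relative to the data. We show that such a posterior discards a definite part of the record. We then show that the discarded part is worth a definite amount of signal-to-noise ratio at all distances. When the mismatch only rescales the posterior, this mechanism is absent. For underestimated noise we replace it with an approximate one, and obtain a weaker result whose limits we state below.

Our comparison of derivatives follows the enhancement method of Aizenman and Grimmett [10]. Changing one measurement channel at a time is a device from information percolation [11]. Moment matching comes from minimax statistics [12], and we combine it with Lindeberg replacement [13]. The proofs are in the Supplemental Material (SM).

*Model and order parameters.—* Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ and even $L\ge4$. The true configuration $\boldsymbol s^0$ is drawn from the nearest-neighbor Ising measure at inverse temperature $\beta\ge0$. For a bond $e=\langle ij\rangle$, write $x_e=s_i^0s_j^0$. The record is $M_e=x_e+\Delta z_e$, with independent standard Gaussians $z_e$. The assumed posterior is

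$$
Q(\boldsymbol s|\boldsymbol M)\propto\exp\Big[\sum_{\langle ij\rangle}\Big(\beta_Q+\frac{M_{ij}}{\Delta_Q^2}\Big)s_is_j\Big].\tag{1}
$$

We use the parameters

$$
\lambda=\Delta^{-2},\qquad \tau=\Delta_Q^2/\Delta^2,\qquad \kappa=\beta-\tau\beta_Q.\tag{2}
$$

The Bayes posterior has couplings $y_e=\beta+\lambda M_e$, and Eq. (1) has couplings $(y_e-\kappa)/\tau$. Matching means $(\tau,\kappa)=(1,0)$. We also allow $\tau=0$, where $Q$ is uniform on the ground states of the couplings $y_e-\kappa$. Thresholds are taken in $\lambda$ at fixed $(\beta,\tau,\kappa)$.

Following Ref. [5], define

$$
C_P(i,j)=\mathbb E[s_i^0s_j^0\langle s_is_j\rangle_Q],\qquad
C_Q(i,j)=\mathbb E\langle s_is_j\rangle_Q^2,\qquad
C_{\rm B}(i,j;\lambda)=\mathbb E\langle s_is_j\rangle_{\rm B}^2,\tag{3}
$$

where $\langle\cdot\rangle_{\rm B}$ is the Bayes expectation. The order parameters are

$$
q_X=\limsup_{L\to\infty}|\Lambda|^{-2}\sum_{i,j}C_X(i,j),\qquad X=P,Q,{\rm B}.
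$$

The posterior is *informative* if $q_P>0$, and *overconfident* if $q_P=0<q_Q$. Adding noise cannot increase $C_{\rm B}$, so the matched problem has a threshold

$$
\lambda_c(\beta)=\inf\{\lambda:q_{\rm B}(\lambda)>0\}.
$$

For $0\le\beta<\beta_c$, one has $0<\lambda_c(\beta)<\infty$ (SM, Sec. IV).

Throughout, fix $R\ge2$ and restrict the parameters to

$$
0\le\beta\le R,\qquad |\kappa|\le R,\qquad R^{-1}\le\lambda\le R.\tag{4}
$$

Positive constants $c,C$ depend only on $d$ and $R$.

*Strict Bayes inequality.—* The inequality of Ref. [5] is $C_P^2\le C_QC_{\rm B}$, with all terms evaluated at the same noise. Our main result evaluates the last factor at strictly larger noise.

**Theorem 1.** *For all parameters in (4), all $\tau\ge0$, all even $L\ge4$, and all $i,j$ on the same sublattice,*

$$
C_P(i,j)^2\le C_Q(i,j)\,C_{\rm B}(i,j;\lambda-c\kappa^2).\tag{5}
$$

The shift does not depend on the distance, the system size, or the posterior temperature. It therefore passes to the thresholds.

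**Corollary 1.** *Let $d\ge2$, $0\le\beta<\beta_c$, and $\kappa_0<\infty$. There is $c_1=c_1(d,\beta,\kappa_0)>0$ such that, for all $|\kappa|\le\kappa_0$ and all $\tau\ge0$,*

$$
q_P=0\qquad\text{whenever}\qquad \lambda<\lambda_c(\beta)+c_1\kappa^2.\tag{6}
$$

Thus for $\kappa\ne0$ there is an interval of noise strengths in which the truth can be reconstructed, but the mismatched posterior has no long-range correlation with it. Two cases are of particular interest.

- **Temperature mismatch.** Here $\tau=1$ and $\kappa=\beta-\beta_Q$. The tolerable noise has a strict global maximum at $\beta_Q=\beta$.
- **Noise mismatch with the correct prior.** Here $\kappa=\beta(1-\tau)$. For every $0<\beta<\beta_c$, the informative boundary is strictly reentrant at every $\Delta_Q<\Delta$. It also lies strictly inside the Bayes region at every $\Delta_Q>\Delta$.

The mechanism is a disagreement between two gauge symmetries. At a vertex $v$, the Bayes posterior absorbs the reflection $y_e\mapsto-y_e$ of all incident couplings by flipping $s_v$. The mismatched posterior instead absorbs $y_e\mapsto2\kappa-y_e$. Its correlations away from $v$ can therefore be computed after randomizing the second reflection. For $\kappa\ne0$, this randomization destroys information that the Bayes posterior uses.

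*Rescaled posteriors.—* For $\kappa=0$ the two reflections coincide, and $Q$ is the Bayes posterior at temperature $\tau$. At $\beta=\beta_Q=0$ this is the standard Gaussian RBIM, and $\tau<1$ is the region below its Nishimori line.

A cold posterior is less sensitive than the Bayes posterior to the precise value of a very strong bond. At positive temperature some sensitivity remains. We cancel it to high order by changing the distribution of weaker bonds.

To state the result, let $b(\lambda,\eta)$ be the Bayes response to side information. It is the $\limsup$, as $L\to\infty$, of the mean squared posterior expectation of one true spin, given the record and given each other true spin independently with probability $\eta$.

**Theorem 2.** *Assume (4), $\kappa=0$, and $0\le\tau\le1-R^{-1}$. For integers $n\ge2$, put*

$$
\delta_n=c\exp(-C\tau^2\ln^2 n).\tag{7}
$$

*For all even $L\ge4$ and all $i,j$ on the same sublattice,*

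$$
|C_P(i,j)|\le C_{\rm B}(i,j;\lambda-\delta_n)^{1/2}+dL^d2^{-n}.\tag{8}
$$

*If $\tau>0$, then also*

$$
q_P(\lambda)\le b(\lambda-\delta_n,2^{-n/3})^{1/2}+C2^{-n/6}.\tag{9}
$$

Taking $n$ to be a large multiple of $\ln L$ makes the error in Eq. (8) smaller than any prescribed power of $1/L$. The resulting loss is at least $\exp[-O((\ln\ln L)^2)]$. For large $L$, this exceeds every finite-size scaling window of the form $L^{-1/\nu}$.

**Corollary 2.** *Let $d\ge2$, $0\le\beta<\beta_c$, and $\kappa=0$.*

*(a) At $\tau=0$ there is $\delta>0$ such that $q_P=0$ and $q_Q=1$ for $\lambda<\lambda_c+\delta$. The overconfident region therefore extends into the Bayes-informative region.*

*(b) Let $0<\tau<1$. Suppose that for some $A,a,\gamma>0$ the matched model satisfies*

$$
b(\lambda_c-\varepsilon,\eta)\le A\varepsilon^{-\gamma}\eta^a\tag{10}
$$

*for all sufficiently small $\varepsilon,\eta>0$. Then $q_P(\lambda_c+\varepsilon)=o(\varepsilon^k)$ as $\varepsilon\downarrow0$, for every $k$.*

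Assumption (10) concerns only the matched model. With $a=1$, it is a linear-response bound with a finite susceptibility exponent. Under this assumption, a vertical boundary would have to be a transition of infinite order. A jump, or any finite order-parameter exponent, forces strict reentrance.

*Concluding remarks.—* For a paramagnetic Ising source with Gaussian measurements, the Bayes threshold can be attained only if $\beta_Q\Delta_Q^2=\beta\Delta^2$. A calibration error in either $\beta_Q$ alone or, when $\beta>0$, in $\Delta_Q$ alone has a cost that survives the thermodynamic limit. The proof of Eq. (5) uses only the reflection symmetry of $Q$, so it also applies to other estimators with that symmetry.

We have not proved unconditional strict reentrance for $\kappa=0$ at positive temperature, and we do not treat $\kappa=0$ with $\tau>1$. We also do not prove that $q_Q>0$ at positive temperature. Whether the interval opened by Eq. (6) is overconfident or uninformative should depend on the dimension and on $\tau$.

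---

# Supplemental Material

## I. Star channels and local influence

We first express the effect of changing a few measurements through covariances in the posterior that omits them.

### A. Conventions

The *star* of an even vertex $v$ is its set of $2d$ incident bonds. These stars partition the bonds. Write $x_v$ and $y_v$ for the restrictions of $x$ and $y$ to a star. The Gaussian star channel is

$$
P_\lambda(y_v|x_v)=\prod_{e\ni v}P_{x_e}(y_e),\qquad P_\pm=\text{density of }\mathcal N(\beta\pm\lambda,\lambda).\tag{S1}
$$

Its dependence on $x_v$ is proportional to $\exp[\sum_{e\ni v}(y_e-\beta)x_e]$. We will also use other star channels $P(o_v|x_v)$. Their outputs are always independent given $\boldsymbol s^0$.

By translation invariance, it suffices to treat odd $i,j$. Let $f=s_i^0s_j^0$ and define

$$
G=\mathbb E\big[\mathbb E(f\mid\text{all outputs})^2\big].\tag{S2}
$$

For Gaussian channels, $G=C_{\rm B}(i,j;\lambda)$. All estimates below are uniform for $\lambda\in[(2R)^{-1},R]$. Constants are chosen so that every shift of $\lambda$ is at most $(2R)^{-1}$.

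For a set $B$ of stars, let $\mathcal F_B$ be generated by the outputs outside $B$. Define

$$
\pi_B(x)=\mathbb P(x_B=x|\mathcal F_B),\qquad
a_B(x)=\operatorname{Cov}(f,1_{\{x_B=x\}}|\mathcal F_B),\qquad
J_B=\|a_B\|_1^2.\tag{S3}
$$

Note that $\sum_xa_B(x)=0$. We call $J_B$ the *influence* of $B$, and write $J_v$ for a single star. Only sets of at most $4d^2$ stars will occur.

Observing $o_v=o$ changes the conditional mean of $f$ by

$$
F_v(o)=\frac{\sum_xa_v(x)P(o|x)}{\bar P(o)},\qquad \bar P(o)=\sum_x\pi_v(x)P(o|x).
$$

Consequently,

$$
G=\mathbb E\big[\mathbb E(f|\mathcal F_v)^2\big]+\mathbb E\,\mathcal G_v(P),\qquad
\mathcal G_v(P)=\int F_v(o)^2\bar P(o)\,do.\tag{S4}
$$

Neither the first term nor the law of $(\pi_v,a_v)$ depends on the channel at $v$. If all channels depend on a parameter $u$, the chain rule gives

$$
\partial_uG=\sum_v\mathbb E\,\partial_u\mathcal G_v,\tag{S5}
$$

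where each derivative on the right holds $(\pi_v,a_v)$ fixed.

### B. Two estimates

**Lemma 1.** *Let $\rho(o)=\max_xP(o|x)/\min_xP(o|x)$. Then $|F_v(o)|\le\rho(o)\sqrt{J_v}$, and*

$$
|\partial_u\mathcal G_v|\le3J_v\int\rho(o)^2\max_x|\partial_uP(o|x)|\,do.\tag{S6}
$$

*Proof.* The first bound follows from the definition of $F_v$. The derivative of the integrand in Eq. (S4) is

$$
2F_v\sum_xa_v(x)\partial_uP(o|x)-F_v^2\sum_x\pi_v(x)\partial_uP(o|x).
$$

Inserting the first bound and using $\rho\ge1$ gives the second. ∎

Every channel used below has Gaussian tails and satisfies

$$
\rho(y)\le e^{C(1+|y|)},\qquad |\partial_\lambda P(y|x)|\le C(1+|y|^2)P(y|x).
$$

These bounds justify differentiation under the integral. With Eq. (S5), they give

$$
|\partial_\lambda G|\le C\sum_v\mathbb EJ_v.\tag{S7}
$$

The next lemma recovers the influence from the variation of the posterior mean. It requires no lower bound on $\pi_B$.

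**Lemma 2.** *Let $B$ contain $m$ bonds. Let $F_B(y)$ be the change in the conditional mean of $f$ caused by Gaussian outputs $y$ on $B$. If $y$ is uniform on $[0,1]^m$, then*

$$
\operatorname{Var}F_B(y)\ge cJ_B.\tag{S8}
$$

*Proof.* Let $\mathbf 1$ be the all-ones vector. For any real $t$,

$$
F_B(y)-t=\frac{\sum_x[a_B(x)-t\pi_B(x)]e^{(y-\beta\mathbf 1)\cdot x}}{\sum_x\pi_B(x)e^{(y-\beta\mathbf 1)\cdot x}}.
$$

The denominator is at most $C$ on the cube. The functions $e^{y\cdot x}$, for $x\in\{\pm1\}^m$, are linearly independent there. Equivalence of norms in finite dimension gives

$$
\int_{[0,1]^m}(F_B-t)^2\,dy\ge c\|a_B-t\pi_B\|_1^2.
$$

The entries of $a_B-t\pi_B$ sum to $-t$. Hence $|t|\le\|a_B-t\pi_B\|_1$, and so $\|a_B\|_1\le2\|a_B-t\pi_B\|_1$. Minimizing over $t$ proves the claim. ∎

## II. Unequal gauge symmetries: proof of Theorem 1

We randomize the gauge of $Q$ on a small fraction of the stars, and compare the resulting loss with Eq. (S7).

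### A. The randomized record

Flag each star independently with probability $p\le1/2$, and reveal the flags. At an unflagged star, output $y_v$. At a flagged star, output either $y_v$ or

$$
y_v^*=2\kappa\mathbf 1-y_v,
$$

with equal probabilities. The flagged channel is

$$
P_\lambda^*(y|x)=\tfrac12[P_\lambda(y|x)+P_\lambda(y^*|x)].
$$

Write $G(\lambda,p)$ for Eq. (S2) in this experiment.

Replacing $y_v$ by $y_v^*$ reverses all couplings of $Q$ at $v$. The substitution $s_v\mapsto-s_v$ undoes this reversal. Since $i,j$ are odd, $\langle s_is_j\rangle_Q$ is unchanged, including at $\tau=0$. It is therefore a function of the randomized record. Conditioning on that record and applying Cauchy–Schwarz gives

$$
C_P(i,j)^2\le C_Q(i,j)\,G(\lambda,p).\tag{S9}
$$

Because the flags are visible, Eq. (S5) gives

$$
-\partial_pG=\sum_v\mathbb ED_v,\qquad D_v=\mathcal G_v(P_\lambda)-\mathcal G_v(P_\lambda^*).\tag{S10}
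$$

The loss $D_v$ is the mean conditional variance of $F_v(y)$ given the unordered pair $\{y,y^*\}$. Thus

$$
D_v=\frac12\int\frac{\bar P(y)\bar P(y^*)}{\bar P(y)+\bar P(y^*)}\,[F_v(y)-F_v(y^*)]^2\,dy\ge0,\tag{S11}
$$

where $F_v$ and $\bar P$ refer to the Gaussian channel.

### B. Loss at a nondegenerate star

**Lemma 3.** *For every $\epsilon>0$ there is $c_\epsilon=c_\epsilon(d,R)>0$ such that*

$$
D_v\ge c_\epsilon\kappa^2J_v\qquad\text{whenever}\qquad\min_x\pi_v(x)\ge\epsilon.\tag{S12}
$$

*Proof.* Flipping $s_v^0$ reverses $x_v$ and preserves $f$ and all other stars. Hence both $\pi_v(x)e^{-\beta\mathbf 1\cdot x}$ and $a_v(x)e^{-\beta\mathbf 1\cdot x}$ are even in $x$. It follows that $F_v(-y)=F_v(y)$, and therefore

$$
F_v(y^*)=F_v(y-2\kappa\mathbf 1).
$$

On the unit cube, $\bar P(y)$ and $\bar P(y^*)$ are bounded below. Equation (S11) gives

$$
D_v\ge c\kappa^2\int_{[0,1]^{2d}}\Big[\int_0^1(\mathbf 1\cdot\nabla F_v)(y-2\kappa t\mathbf 1)\,dt\Big]^2dy.\tag{S13}
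$$

By homogeneity we may take $\|a_v\|_1=1$. The integral is continuous in $(\pi_v,a_v,\beta,\kappa)$. These parameters range over a compact set when $\min\pi_v\ge\epsilon$ and $\sum_xa_v(x)=0$. It remains to show that the integral never vanishes on this set, including at $\kappa=0$.

Suppose it vanishes. By real analyticity, $F_v$ is then invariant on all of $\mathbb R^{2d}$ under translation by $2\kappa\mathbf 1$ if $\kappa\ne0$. If $\kappa=0$, it is invariant under every translation along $\mathbf 1$.

For every $y$, however,

$$
\lim_{t\to+\infty}F_v(y+t\mathbf 1)=a_v(\mathbf 1)/\pi_v(\mathbf 1).
$$

In either case $F_v$ is therefore constant. Lemma 2 forces $a_v=0$, a contradiction. ∎

### C. Removing the nondegeneracy condition

Gaussian couplings are unbounded, so $\pi_v$ can be nearly degenerate. We must show that such stars do not carry almost all of the influence.

**Lemma 4.** *In the randomized experiment, for $v\in B$,*

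$$
\mathbb E[J_v\mid\mathcal F_B,\text{flags in }B]\le CJ_B,\qquad
\mathbb EJ_B\le C\sum_{u\in B}\mathbb EJ_u.\tag{S14}
$$

*Proof.* Write $\Pi$ for expectation given $\mathcal F_B$, and put $\tilde f=f-\Pi(f)$. Let $W$ be the likelihood of the outputs in $B\setminus\{v\}$, viewed as a function of $x_B$. Then

$$
a_v(x)=\frac{\Pi(W\tilde f1_{\{x_v=x\}})\,\Pi(W)-\Pi(W\tilde f)\,\Pi(W1_{\{x_v=x\}})}{\Pi(W)^2}.\tag{S15}
$$

Hence

$$
\|a_v\|_1\le2\,\frac{\max W}{\min W}\,\|a_B\|_1.
$$

The ratio has a bounded second moment, uniformly in the true spins and the flags. This proves the first inequality.

For the second, apply the Efron–Stein inequality to $F_B$ on the unit cube, treating each star as one coordinate. Fix the outputs on $B\setminus\{u\}$. As a function of $y_u$, $F_B$ then differs from $F_u$ by a constant. By Lemma 1, its variance in $y_u$ is at most $CJ_u$. Lemma 2 now gives

$$
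J_B\le C\sum_{u\in B}\int J_u(y_{B\setminus\{u\}})\,dy_{B\setminus\{u\}},
$$

with each integral over a unit cube of unflagged outputs.

All stars of $B$ are unflagged with probability at least $2^{-|B|}$. Given this event and $\mathcal F_B$, their output density on the cube is bounded below. Each integral is therefore at most $C\,\mathbb E[J_u|\mathcal F_B]$. Taking expectations completes the proof. ∎

**Lemma 5.** *There are $\epsilon,p_0>0$, depending only on $d$ and $R$, such that for $0\le p\le p_0$,*

$$
\sum_v\mathbb EJ_v\le C\sum_v\mathbb E\big[J_v1_{\{\min\pi_v\ge\epsilon\}}\big].\tag{S16}
$$

*Proof.* Let $N(v)$ consist of the other stars that share an odd vertex with $v$. Put $B(v)=N(v)\cup\{v\}$. Let $U_v$ be the event that no star in $N(v)$ is flagged.

Condition on $\mathcal F_{B(v)}$ and $U_v$. In Eq. (S15) we may take

$$
W=\prod_e(1+t_ex_e),\qquad t_e=\tanh(y_e-\beta),
$$

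where the product runs over the bonds of $N(v)$. The numerator in Eq. (S15) is then a polynomial $A_x(t)$ of degree at most two in each variable. Also,

$$
\prod_e(1-|t_e|)\le\Pi(W)\le C.
$$

Let $\|A\|^2$ be the sum of the squares of all coefficients of all the $A_x$. Gaussian tails give a uniform bound on the expectation of $\prod_e(1-|t_e|)^{-4}$. Thus

$$
\mathbb E[J_v\mid\mathcal F_{B(v)},U_v]\le C\|A\|^2.
$$

Let $V_v$ be the event that every coupling in $N(v)$ lies in $[0,1]$. The conditional density on this cube is bounded below. Equivalence of norms on the finite-dimensional polynomial space gives, uniformly for $0\le\beta\le R$,

$$
\mathbb E[J_v1_{V_v}\mid\mathcal F_{B(v)},U_v]\ge c\|A\|^2.
$$

On $U_v\cap V_v$, consider the posterior that omits the output at $v$. Every bond incident to $v$ or to a neighbor of $v$ has an ordinary Ising coupling, either equal to $\beta$ or lying in $[0,1]$. Every assignment of these $2d+1$ spins therefore has conditional probability at least some $\epsilon(d,R)>0$, whatever the other spins are. In particular, $\min\pi_v\ge\epsilon$. The last two displays imply

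$$
\mathbb E[J_v1_{U_v}]\le C\,\mathbb E\big[J_v1_{\{\min\pi_v\ge\epsilon\}}\big].\tag{S17}
$$

The event $U_v^c$ has probability at most $Cp$ and is independent of $\mathcal F_{B(v)}$. Lemma 4 gives

$$
\mathbb E[J_v1_{U_v^c}]\le Cp\,\mathbb EJ_{B(v)}\le Cp\sum_{u\in B(v)}\mathbb EJ_u.\tag{S18}
$$

Sum Eqs. (S17) and (S18) over $v$. Each star belongs to at most $4d^2$ of the sets $B(v)$. For sufficiently small $p_0$, the contribution of Eq. (S18) is at most half of the left side of Eq. (S16), and can be absorbed there. ∎

### D. Comparison with additional noise

Equation (S10) and Lemmas 3 and 5 give

$$
-\partial_pG\ge c\kappa^2\sum_v\mathbb EJ_v,\qquad 0\le p\le p_0.\tag{S19}
$$

Let $\delta$ be a sufficiently small constant multiple of $\kappa^2$. By Eqs. (S7) and (S19), for $0\le t\le1$,

$$
\frac{d}{dt}G\big(\lambda-t\delta,(1-t)p_0\big)\ge(cp_0\kappa^2-C\delta)\sum_v\mathbb EJ_v\ge0.
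$$

Therefore

$$
G(\lambda,p_0)\le G(\lambda-\delta,0)=C_{\rm B}(i,j;\lambda-\delta).
$$

Together with Eq. (S9), this proves Theorem 1. ∎

## III. Moment matching: proof of Theorem 2

Set $\kappa=0$. We construct a channel that is measurably worse for Bayes inference but almost equivalent for $Q$. We take $\tau>0$ first, and treat $\tau=0$ in Sec. III D.

### A. Dependence of $Q$ on a strong bond

Let $H=2d-1$. Fix a bond $e$ in the star of $v$, and suppose that the other bonds of this star have $|y_{e'}|\le1$. Define

$$
w(y)=e^{-2(y-H)/\tau}.
$$

Flipping $s_v$ shows that the odds under $Q$ for the spins at the ends of $e$ to disagree equal $r\,w(y_e)$. Here $0<r\le1$, and $r$ does not depend on $y_e$.

For a spin observable bounded by one, its expectation under $Q$ therefore has the form

$$
\varphi(y_e)=\frac{\gamma_++\gamma_-rw}{1+rw},\qquad |\gamma_\pm|\le1.
$$

Expanding the denominator gives a polynomial $q$ of degree at most $n$ such that

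$$
|\varphi(y_e)-q(w(y_e))|\le2^{1-n}\qquad\text{when }w(y_e)\le\tfrac12.\tag{S20}
$$

The same bound holds for $\varphi=\ln\langle e^V\rangle_Q$, where $V$ is any function of the odd spins that does not depend on the record. Indeed, this $\varphi$ equals a constant plus

$$
\ln(1+r'w)-\ln(1+rw),\qquad 0<r,r'\le1.
$$

### B. A perturbation with vanishing moments

For a large constant $A_0=A_0(d,R)$, set

$$
K=\frac{H+A_0+4\tau\ln n}{1-\tau}.
$$

Then

$$
w(K)=e^{-2K}n^{-8}e^{-2A_0/\tau}.\tag{S21}
$$

Let $\theta$ be one tenth of the minimum of $P_-(y)$ over $y\in[H,K+2]$ and $\lambda\in[(2R)^{-1},R]$. Thus $\theta\ge e^{-CK^2}$. Define the signed density

$$
\psi_0=\theta\big(1_{[K+1,K+2]}-1_{[K,K+1]}\big).\tag{S22}
$$

**Lemma 6.** *There is a signed density $\psi_1$, supported where $n^{-2}\le w(y)\le1/2$, such that*

$$
\int q(w(y))\psi_1(y)\,dy=\int q(w(y))\psi_0(y)\,dy\tag{S23}
$$

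*for every polynomial $q$ of degree at most $n$. It satisfies*

$$
\|\psi_1\|_1\le C\theta n^4w(K),\qquad \|\psi_1\|_\infty\le C\theta n^4w(K)/\tau,\tag{S24}
$$

*with an absolute constant $C$.*

*Proof.* We use three classical inequalities for polynomials of degree at most $n$, with norms taken on $[-1,1]$ [14]:

- Chebyshev: $|q(t)|\le|T_n(t)|\,\|q\|_\infty$ for real $|t|\ge1$, where $T_n$ is the Chebyshev polynomial.
- Markov: $\|q'\|_\infty\le n^2\|q\|_\infty$.
- Nikolskii: $\|q\|_\infty\le Cn^2\|q\|_1$.

Let $I=[n^{-2},1/2]$, whose length is at least $1/4$. Since $T_n(1+8n^{-2})\le\cosh4$, rescaling gives

$$
\sup_{[0,1/2]}|q'|\le Cn^2\sup_I|q|\le Cn^4\int_I|q(w)|\,dw.
$$

The density $\psi_0$ has integral zero and is supported where $w\le w(K)$. Hence

$$
\Big|\int q(w(y))\psi_0(y)\,dy\Big|\le2\theta w(K)\sup_{[0,1/2]}|q'|\le C\theta n^4w(K)\int_I|q|\,dw.
$$

By the Hahn–Banach theorem, this functional extends to $L^1(I)$ with the same bound. It is represented by a function on $I$ bounded by $C\theta n^4w(K)$. Changing variables from $w$ to $y$, with $|dw/dy|=2w/\tau\le1/\tau$, gives $\psi_1$. ∎

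The support of $\psi_1$ lies in $[H,H+\tau\ln n]$ and is disjoint from that of $\psi_0$. For large $A_0$, Eqs. (S21) and (S24) give $\|\psi_1\|_\infty\le\theta$. Thus $\psi=\psi_0-\psi_1$ satisfies

$$
|\psi|\le P_-/10,\qquad \int w(y)^k\psi(y)\,dy=0\quad(0\le k\le n).\tag{S25}
$$

The function $\psi$ does not depend on $\lambda$.

For $0\le p\le1$, define

$$
P_{\lambda,p}(y|x)=P_\lambda(y|x)+p\sum_{e\ni v}1_{\{x_e=-1\}}\psi(y_e)\prod_{\substack{e'\ni v\\e'\ne e}}P_{x_{e'}}(y_{e'})1_{\{|y_{e'}|\le1\}}.\tag{S26}
$$

The summands have disjoint supports, because $\psi$ is supported above $H>1$. Each has integral zero. Equation (S26) is therefore a probability density, lying between $0.9P_\lambda$ and $1.1P_\lambda$.

### C. Loss of Bayes information

In this section, $G(\lambda,p)$ refers to the channel (S26).

**Lemma 7.** *With $\delta_n$ as in Eq. (7),*

$$
G(\lambda,1)\le G(\lambda-\delta_n,0).\tag{S27}
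$$

*This remains true for any bounded target $f(\boldsymbol s^0)$, and when an independently chosen set of true spins is also revealed.*

*Proof.* Revealed spins can be included in every $\mathcal F_B$. Section I then applies unchanged to any bounded target.

Consider first one bond, with probabilities $\pi_\pm$ for its true value and output densities $P_+$ and $P_-+p\psi$. Its gain in Eq. (S4) is $\operatorname{Cov}(f,1_{\{x_e=1\}})^2\chi_p$, where

$$
\chi_p=\int\Phi(\ell_p(y))P_+(y)\,dy,\qquad
\ell_p=\frac{P_-+p\psi}{P_+},\qquad
\Phi(\ell)=\frac{(1-\ell)^2}{\pi_++\pi_-\ell}.
$$

Here $\ell_0(y)=e^{-2(y-\beta)}$, and $0.9\ell_0\le\ell_p\le1.1\ell_0$. Writing $Z=\pi_++\pi_-\ell$, we have

$$
\Phi'(\ell)=\frac{(\ell-1)(Z+1)}{Z^2},\qquad \Phi''(\ell)=\frac2{Z^3},\qquad
\partial_p\chi_p=\int\Phi'(\ell_p)\psi\,dy.\tag{S28}
$$

For large $A_0$, we have $\ell_p\le1$ on $[K,K+2]$. Moreover, $\Phi''\ge2$ on $(0,1]$. For $y\in[K,K+1]$,

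$$
\ell_p(y)-\ell_p(y+1)\ge(0.9-1.1e^{-2})\ell_0(y)\ge\tfrac12e^{-2K-2}.
$$

It follows that

$$
\int\Phi'(\ell_p)\psi_0\,dy\le-\theta e^{-2K-2}.
$$

On the support of $\psi_1$, one has $cn^{-2}\le\ell_p\le C$. Thus $|\Phi'(\ell_p)|\le Cn^4$, uniformly in $\pi_\pm$. By Eqs. (S21) and (S24),

$$
\Big|\int\Phi'(\ell_p)\psi_1\,dy\Big|\le C\theta n^8w(K)=C\theta e^{-2K}e^{-2A_0/\tau}.
$$

This constant $C$ does not depend on $A_0$. Taking $A_0$ large gives

$$
\partial_p\chi_p\le-g,\qquad g=\tfrac12\theta e^{-2K-2}\ge ce^{-C\tau^2\ln^2n},\tag{S29}
$$

for every choice of $\pi_\pm$.

Now return to a star. For each bond $e$, consider the slab on which all other outputs $y_{-e}$ lie in $[-1,1]$. On this slab, Eq. (S26) is the product of Gaussian densities on the other bonds and the one-bond channel just studied. Let

$$
\alpha_e(y_{-e})=\operatorname{Cov}(f,1_{\{x_e=1\}}\mid\mathcal F_v,y_{-e}),
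$$

computed with Gaussian outputs, and let $\bar P(y_{-e})$ be their density. At fixed $y_{-e}$, the integral over $y_e$ in Eq. (S4) equals $\bar P(y_{-e})\alpha_e^2\chi_p$ plus a term independent of $p$.

The perturbations for different $e$ have disjoint supports, so their derivatives add. Equation (S29) gives

$$
-\partial_p\mathcal G_v\ge g\sum_{e\ni v}\int_{[-1,1]^{2d-1}}\bar P(y_{-e})\,\alpha_e(y_{-e})^2\,dy_{-e}.\tag{S30}
$$

On this domain, $\bar P(y_{-e})\ge c$. For Gaussian outputs in the unit cube,

$$
|\partial_{y_e}F_v|=|\operatorname{Cov}(f,x_e\mid\mathcal F_v,y_v)|\le C|\alpha_e|.
$$

The last inequality holds because observing $y_e\in[0,1]$ multiplies this covariance by a bounded factor. The Poincaré inequality on the cube and Lemma 2 now give

$$
-\partial_p\mathcal G_v\ge cgJ_v.
$$

Combine this with Eqs. (S5) and (S7). If $\delta_n$ is at most a small constant times $g$, then $G(\lambda-t\delta_n,1-t)$ is nondecreasing for $0\le t\le1$. This proves Eq. (S27). ∎

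### D. Correlations of the rescaled posterior

Let $\mathbb E'$ denote expectation when all stars use $P_{\lambda,1}$. In this experiment, $Q$ is still formed with couplings $y_e/\tau$.

Condition on $\boldsymbol s^0$ and replace the star channels one at a time. For either type of function $\varphi$ in Sec. III A, each summand of Eq. (S26) changes its expectation by at most

$$
2^{1-n}\|\psi\|_1\le2^{-n}.
$$

Here we used Eqs. (S20) and (S25). There are $dL^d$ bonds, so

$$
|\mathbb E\varphi-\mathbb E'\varphi|\le dL^d2^{-n}.\tag{S31}
$$

Apply this to $\varphi=s_i^0s_j^0\langle s_is_j\rangle_Q$. Cauchy–Schwarz and Lemma 7 give

$$
|\mathbb E'\varphi|\le G(\lambda,1)^{1/2}\le C_{\rm B}(i,j;\lambda-\delta_n)^{1/2}.
$$

This proves Eq. (8) for $\tau>0$.

For $\tau=0$, take $K=H+A_0$ and $\psi=\psi_0$. If $y_e>H$ and the other couplings in its star have modulus at most one, every ground state satisfies $e$. The set of ground states is then independent of $y_e$. Since $\int\psi=0$, the replacement error for $s_i^0s_j^0\langle s_is_j\rangle_Q$ is exactly zero. The proof of Lemma 7 applies with $\psi_1=0$, and Eq. (8) follows.

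### E. The thermodynamic order parameter

We remove the volume factor in Eq. (S31) by applying it to a free energy per site. Let $N=L^d/2$ and define

$$
m=\frac1N\sum_{i\ \mathrm{odd}}s_i^0s_i,\qquad \Psi(h)=\frac1N\ln\langle e^{hNm}\rangle_Q.
$$

The overlaps on the two sublattices have the same distribution in the original model. Hence

$$
q_P\le\limsup_{L\to\infty}\mathbb E\langle m^2\rangle_Q\le\limsup_{L\to\infty}\mathbb E\langle|m|\rangle_Q.\tag{S32}
$$

Global spin-flip symmetry and Jensen's inequality give $\Psi(h)\ge h\langle|m|\rangle_Q-N^{-1}\ln2$ for $h>0$.

Let $Q_h$ be proportional to $e^{hNm}Q$. Convexity gives $\Psi(h)\le h\langle m\rangle_{Q_h}$. Using Eq. (S31), we obtain

$$
\mathbb E\langle|m|\rangle_Q\le\mathbb E'\langle m\rangle_{Q_h}+\frac{2d\,2^{-n}}h+\frac{\ln2}{hN}.\tag{S33}
$$

Work in the modified experiment, with record $Y$ and a sample $\boldsymbol s$ from $Q_h$. The reference measure $Q$ depends only on $Y$. The conditional mutual information therefore satisfies

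$$
I(\boldsymbol s;\boldsymbol s^0|Y)\le\mathbb E'D_{\rm KL}(Q_h\Vert Q)\le2hN.\tag{S34}
$$

We next use random pinning, in the manner of Ref. [15]. Let $Z_t$ reveal each odd true spin independently with probability $t$, and let $Z_t^{-i}$ omit site $i$. Differentiating the finite sum over revealed sets gives

$$
\frac d{dt}I(\boldsymbol s;Z_t|Y)=\sum_{i\ \mathrm{odd}}I(\boldsymbol s;s_i^0|Y,Z_t^{-i}).
$$

By Eq. (S34) and data processing, this sum is at most $2hN/\eta$ for some $t\in[0,\eta]$.

Pinsker's inequality gives, for each odd $i$,

$$
\mathbb E'[s_is_i^0]\le\Big(\mathbb E'\big[\mathbb E'(s_i^0|Y,Z_t^{-i})^2\big]\Big)^{1/2}+\Big(2I(\boldsymbol s;s_i^0|Y,Z_t^{-i})\Big)^{1/2}.
$$

Apply Lemma 7 to the first term, with target $s_i^0$. Revealing additional spins can only increase that term. Averaging over $i$ yields

$$
\limsup_{L\to\infty}\mathbb E'\langle m\rangle_{Q_h}\le b(\lambda-\delta_n,\eta)^{1/2}+2\sqrt{h/\eta}.\tag{S35}
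$$

Choose $\eta=2^{-n/3}$ and $h=\eta^2$. Equations (S32), (S33), and (S35) give Eq. (9). ∎

## IV. Consequences for the phase diagram

### A. The Bayes threshold is positive and finite

We recall the standard arguments that $0<\lambda_c(\beta)<\infty$ for $d\ge2$ and $0\le\beta<\beta_c$.

For large $\lambda$, the signs of the measurements have independent errors of small probability $p$. Choose a spin configuration that disagrees with as few of these signs as possible. If it gives the wrong value of $s_i^0s_j^0$, some minimal edge cut separating $i$ and $j$ has errors on at least half of its bonds. There are at most $C_d^k$ such cuts of size $k$. The error probability is thus at most $\sum_{k\ge1}(2C_d\sqrt p)^k$, which is below $1/4$ for small $p$. This Peierls argument, as in Ref. [4], gives $q_{\rm B}>0$.

For small $\lambda$, we use the comparison method of Ref. [16]. Ginibre's inequality gives $|\langle s_is_j\rangle_y|\le\langle s_is_j\rangle_{|y|}$. The right side is a connection probability in the random-cluster model with couplings $|y_e|$.

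Condition on $\boldsymbol s^0$, on all couplings other than $y_e$, and on the occupations of all other bonds. The conditional density of $y_e$ is at most four times its density given $\boldsymbol s^0$ alone. This is because opening one bond changes a cluster weight by at most a factor of two.

As $\lambda\to0$, $y_e\to\beta$ in probability. Fix $\beta<\beta'<\beta_c$. For small $\lambda$, the single-bond form of Holley's criterion shows that the averaged random-cluster measure is dominated by the homogeneous one at $\beta'$. Its connection probabilities decay exponentially, uniformly on large tori, by sharpness and the Simon–Lieb inequality [17]. Hence $q_{\rm B}=0$.

### B. Proof of Corollary 1

For $\lambda<\lambda_c$, the ordinary Bayes inequality $C_P^2\le C_{\rm B}$ gives $q_P=0$. Choose $R$ so that Eq. (4) includes $\beta$, all $|\kappa|\le\kappa_0$, and all $\lambda\in[\lambda_c/2,2\lambda_c]$.

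The first inequality in Eq. (S32) holds for every $(\tau,\kappa)$. It bounds $q_P$ by the limiting average of $C_P$ over odd pairs. Such pairs make up one quarter of all pairs, and $C_{\rm B}\ge0$. Theorem 1 and Cauchy–Schwarz therefore give

$$
q_P(\lambda)\le2\,q_{\rm B}(\lambda-c\kappa^2)^{1/2}.\tag{S36}
$$

The right side vanishes when $\lambda-c\kappa^2<\lambda_c$. Taking $c_1\le c$ with $c_1\kappa_0^2\le\lambda_c$ proves the corollary. ∎

### C. Proof of Corollary 2

For $\tau=0$, the shift $\delta_n$ is independent of $n$. Let $n\to\infty$ in Eq. (8), and argue as for Eq. (S36). This gives $q_P=0$ for $\lambda<\lambda_c+\delta$, for some $\delta>0$. The couplings have a joint density, so the ground state is almost surely unique up to a global flip. Hence $q_Q=1$, proving (a).

For (b), fix $0<\tau<1$ and choose $R$ large enough for Theorem 2 to apply near $\lambda_c$. For small $\varepsilon$, take

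$$
n=\Big\lfloor\exp\Big(c_2\sqrt{\ln(1/\varepsilon)}\Big)\Big\rfloor,
$$

with $c_2>0$ small enough that $\delta_n\ge2\varepsilon$. The response $b$ is nondecreasing in $\lambda$. Equations (9) and (10) give

$$
q_P(\lambda_c+\varepsilon)\le A^{1/2}\varepsilon^{-\gamma/2}2^{-an/6}+C2^{-n/6}.
$$

Since $n/\ln(1/\varepsilon)\to\infty$, the right side is $o(\varepsilon^k)$ for every $k$. ∎
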